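# The worst-case order of structure-preserving reduced models for parameter-dependent symmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a symmetric positive definite control system with $p$ affine parameters and $t$ inputs can be reduced when its structure is to be preserved. Let $\varepsilon$ be a sufficiently small $\mathcal H_\infty$ tolerance, required for all parameter values. Let $\kappa\ge 8$ bound the nominal condition number, and set $L=\log(1/\varepsilon)$ and $\ell=\log\min\{\kappa,1/\varepsilon\}$. We prove that the worst-case order of an affine, symmetric positive definite reduced model is $t\ell L^{p+1}$, up to factors depending only on $p$ and an ellipticity constant. Galerkin projection onto one global basis attains this order, and no other way of choosing the reduced matrices improves it. For symmetric positive definite models with arbitrary parameter dependence, whose log-poles have Lipschitz constant at most $\Lambda$, the worst-case order is $t\ell L(1+L/\log\Lambda)^p$ for all $\Lambda$ above a fixed threshold. For lossless single-input systems and an exponentially weighted error, the order $L^{p+1}$ is also optimal among affine port-Hamiltonian models with a constant interconnection matrix.

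## 1. Introduction.

Consider the linear control system

$$M(\alpha)\dot z+A(\alpha)z=B(\alpha)v,\qquad y=B(\alpha)^Tz,\qquad \alpha\in\Omega=[-1,1]^p, \tag{1.1}$$

where $M(\alpha),A(\alpha)\in\mathbb R^{n\times n}$ are symmetric positive definite and $B(\alpha)\in\mathbb R^{n\times t}$. We call (1.1) a *symmetric model* of order $n$. Its transfer function is $H(s,\alpha)=B(\alpha)^T(sM(\alpha)+A(\alpha))^{-1}B(\alpha)$, and its Gramian solves

$$A(\alpha)X(\alpha)M(\alpha)+M(\alpha)X(\alpha)A(\alpha)=B(\alpha)B(\alpha)^T. \tag{1.2}$$

A main reason for solving (1.2) at many parameter values is to replace (1.1) by a symmetric model of small order $r$. Such a model is automatically stable, passive, and reciprocal. It has *accuracy* $\varepsilon$ if its transfer function $\widehat H$ satisfies

$$\|H(s,\alpha)-\widehat H(s,\alpha)\|_2\le\varepsilon\qquad\text{for all }\operatorname{Re}s\ge0,\ \alpha\in\Omega. \tag{1.3}$$

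We ask how small $r$ can be.

For fixed $\alpha$ and a bounded condition number, the low numerical rank of $X(\alpha)$ gives $r=O(L)$ with $L=\log(1/\varepsilon)$; see [3]. For one parameter, Kressner, Plešinger, and Tobler [11, Theorem 3.2] bound the $k$th singular value of $[X(\alpha_1),\dots,X(\alpha_m)]$ by a multiple of $\exp(-c\sqrt k)$, and they also see a slow decay in experiments. Their bound gives a common basis of $O(L^2)$ vectors. Taylor expansion gives $O(L^{p+1})$ vectors for $p$ parameters; compare [12, Theorem 3.1].

These results concern subspaces of the state space, whereas a reduced model only has to reproduce $H$. Many methods therefore avoid a common basis [4]. They interpolate local reduced models [2, 13], let the balancing transformation depend on $\alpha$ [18], or optimize the reduced matrices directly [10, 16].

There are reasons to expect a large gain. An affine model of order $r$ has about $r^2$ free entries, so counting coefficients suggests $r\approx L^{(p+1)/2}$. Indeed, polynomials of degree $L$ in $p+1$ variables have determinantal representations of that size [5]. In two variables, real zero polynomials of degree $L$ even have definite symmetric representations of size $L$ [8]. The lower bounds known to us do not exclude such a gain. Unger and Gugercin [17] bound the Kolmogorov width from below by the pointwise Hankel singular values, which corresponds to order $L$. The benchmarks of Rim and Welper [15] count stored numbers or bits.

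We show that in the worst case there is no such gain, provided that the structure is preserved. For uniformly elliptic affine systems with a fixed condition number and a fixed number of inputs, the best affine symmetric models have worst-case order

$$r\asymp L^{p+1},$$

the same as Galerkin projection. If the parameter dependence is arbitrary, but the logarithms of the poles have Lipschitz constant at most $\Lambda$, then for $\Lambda$ above a fixed threshold

$$r\asymp L\,(1+L/\log\Lambda)^p .$$

The pointwise order $L$ can thus be reached only by poles that move at a speed $\varepsilon^{-c}$. The first upper bound is essentially known for a fixed condition number. Our main contributions are the lower bounds and the matching construction for every $\Lambda$.

In Section 2, we fix the parameter and show that an accurate symmetric model must reproduce isolated poles, even poles with exponentially small residues.

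In Section 3, we construct a system that activates different poles at different parameter samples. The samples are placed so that no slowly moving pole can serve two of them. This leads to the main result, Theorem 3.1, which also gives the sharp dependence on the condition number and on $t$.

In Section 4, we drop symmetry and prove a corresponding result for port-Hamiltonian approximations of lossless systems, with an exponentially weighted error.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We write $|\alpha|$ for the maximum norm of a parameter or grid vector.

## 2. No parameter.

For fixed $\alpha$, the transfer function of a symmetric model has the form $\sum_j b_jb_j^T/(s+\lambda_j)$, where $\lambda_j>0$ are the eigenvalues of $A-\lambda M$. For one input, we write it as

$$h(s)=\int\frac{d\mu(\lambda)}{s+\lambda}$$

with a positive *spectral measure* $\mu$. We will use the variable $u=u(\lambda)=1/(1+\lambda)$. In this section, $C$ denotes absolute constants.

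### 2.1. Isolated poles are inherited.

With Section 4 in mind, we admit approximations of the form

$$\widehat h(s)=c_\infty+\int_{[0,\infty)}\frac{d\nu(\lambda)}{s+\lambda},\qquad c_\infty\ge0,\quad \nu\ge0,\quad \int u\,d\nu<\infty. \tag{2.1}$$

The following lemma rests on the classical principle that a small residual certifies an eigenvalue [14]. The residual is expressed through moments, so that the certificate passes from $h$ to $\widehat h$.

**LEMMA 2.1.** *Let $\mu$ be a positive measure on $(0,\infty)$ of mass at most one. Let $\lambda_1,\dots,\lambda_N\in[9/2,6]$, let $d,\Pi,w\in(0,1]$, and set $\eta=10^{-5N}d^2\Pi^2$. Assume that*

$$\mu(\{\lambda_1\})\ge w,\qquad \prod_{i=2}^N|\lambda_1-\lambda_i|\ge\Pi,\qquad \mu\big([4,7]\setminus\{\lambda_1,\dots,\lambda_N\}\big)\le\eta w. \tag{2.2}$$

*Set $\tau=(\eta w)^{10^4}$ and $u_i=u(\lambda_i)$. Then there is a real polynomial $F$ of degree at most $\log(1/\tau)$ such that*

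$$\int\Big((d/56)^2-(u-u_1)^2\Big)\,uF(u)^2\,d\nu>0 \tag{2.3}$$

*for every function (2.1) with $|h-\widehat h|\le\tau$ on the circle $|s-1|=1/2$.*

*Proof.* Let $T=\log(1/(\eta w))\ge 11N$ and $K=\lceil1568\,T\rceil$. Define

$$F(u)=\big(1-(u-u_1)^2\big)^K\prod_{i=2}^N(u-u_i),\qquad P(u)=\big((d/56)^2-(u-u_1)^2\big)F(u)^2 .$$

The degree bound follows from $N+2K\le3137\,T$.

We have $u_1\ge1/7$ and $|u_1-u_i|\ge|\lambda_1-\lambda_i|/49$, so $u_1P(u_1)\ge4\eta$. Moreover, $P(u_i)=0$ for $i\ge2$, and $|P|\le1$ on $[0,1]$. If $\lambda\notin[4,7]$, then $|u-u_1|\ge1/56$ and $|P(u)|\le\exp(-2K/56^2)\le\eta w$. Hence

$$\int uP(u)\,d\mu\ge 2\eta w. \tag{2.4}$$

The norm $\|\sum_k P_ku^k\|_*=\sum_k2^k|P_k|$ is submultiplicative and $\|u-u_i\|_*\le3$. Thus $\|P\|_*\le10^{N+2K}\le e^{7300T}$. For $|z|<1$ we have

$$h(1+z)=\sum_{k\ge0}(-z)^k\int u^{k+1}d\mu,$$

and the same expansion holds for $\widehat h-c_\infty$ and $\nu$. Cauchy's estimates give

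$$\Big|c_\infty P(0)+\int uP\,d\nu-\int uP\,d\mu\Big|\le\tau\|P\|_*\le\eta w .$$

Since $P(0)\le0$, this and (2.4) imply (2.3). □

**COROLLARY 2.2.** *In the setting of Lemma 2.1, let $\widehat H$ belong to a symmetric model with $\|\widehat H-hI_t\|\le\tau$ on $|s-1|=1/2$. Then this model has at least $t$ eigenvalues in $(\lambda_1-d,\lambda_1+d)$, counted with multiplicity.*

*Proof.* Otherwise, some real unit vector $e$ is orthogonal to all residue vectors $b_j$ with eigenvalues in this interval. The measure of $e^T\widehat He$ then vanishes there. This contradicts (2.3), because $|u-u_1|<d/56$ implies $u>1/8$ and therefore $|\lambda-\lambda_1|<d$. □

### 2.2. Splitting the spectrum into octaves.

For the upper bounds, we need to recover each octave of the spectrum from few moments. We use the cutoff functions of Ehrenpreis; see [9, Chapter 1]. We also use Jackson's theorem [7, Chapter 4] in the following form: if $f\in C^K[0,1]$ and $D\ge2K\ge2$, then some polynomial of degree at most $D$ approximates $f$ uniformly within $(C/D)^K\max|f^{(K)}|$.

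**LEMMA 2.3.** *For $0<\delta\le1/2$ there are an integer $D\le C\log(1/\delta)$ and a continuous function $\phi\ge0$, supported in $[1/2,2]$, with the following properties. First, $\sum_{m\in\mathbb Z}\phi(2^{-m}\lambda)=1$ for $\lambda>0$. Second, for every $s$ with $\operatorname{Re}s\ge0$ there is a polynomial $P_s$ of degree at most $D$ with*

$$\Big|\frac{\phi(\lambda)}{s+\lambda}-P_s(u(\lambda))\Big|\le\delta\qquad(\lambda>0).$$

*The absolute values of its coefficients sum to at most $\delta^{-C}$.*

*Proof.* Let $K=\lceil\log(1/\delta)\rceil$. Convolve the indicator function of $[-1/2,1/2]$ with $K+1$ copies of the uniform probability density on a centered interval of length $1/(K+1)$. The result $\varphi\in C^K$ is supported in $[-1,1]$, its integer translates sum to one, and $|\varphi^{(j)}|\le(2K+2)^j$ for $j\le K$. Set $\phi(\lambda)=\varphi(\log_2\lambda)$.

As a function of $u$, the quotient $f=\phi(\lambda)/(s+\lambda)$ is supported in $[1/3,2/3]$. Fix $u_0=u(\lambda_0)$ in this interval. Replacing $\varphi$ by its Taylor polynomial of degree $K$ at $\log_2\lambda_0$ does not change $f^{(K)}(u_0)$. On the complex disc $|u-u_0|\le1/20$ we have $\operatorname{Re}\lambda\ge1/4$ and $|\log_2(\lambda/\lambda_0)|\le1$. The modified function is therefore analytic and bounded by $4e^{2K+2}$ there, and so $|f^{(K)}(u_0)|\le(CK)^K$.

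Jackson's theorem, with $D$ a large multiple of $K$, yields $P_s$. Since $|P_s|\le3$ on $[0,1]$, expansion in shifted Chebyshev polynomials bounds its coefficient sum by $C6^D$. □

## 3. One or several parameters.

Let $\mathcal S=\mathcal S(p,t,\theta,\kappa)$ consist of the systems (1.1), of any order, with $M=I$, constant $B$, affine $A(\alpha)$, and

$$\|B\|\le1,\qquad I\preceq A(0)\preceq\kappa I,\qquad (1-\theta)A(0)\preceq A(\alpha)\preceq(1+\theta)A(0)\quad(\alpha\in\Omega). \tag{3.1}$$

Any symmetric model with constant $M,B$ and affine $A$ takes this form for some $\theta<1$ and $\kappa$, after a Cholesky transformation and scaling. This includes the examples in [11]. It follows from (3.1) that

$$\pm\big(A(\alpha)-A(\alpha')\big)\preceq\frac{|\alpha-\alpha'|}{1-\theta}\,A(\alpha')\qquad(\alpha,\alpha'\in\Omega). \tag{3.2}$$

We compare three kinds of symmetric reduced models $(\widehat M,\widehat A,\widehat B)$.

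- A *Galerkin model* is $(I,V^TA(\alpha)V,V^TB)$ for a constant matrix $V$ with orthonormal columns.
- In an *affine model*, $\widehat M$ and $\widehat A$ are affine in $\alpha$, while $\widehat B(\alpha)$ is arbitrary.
- A model has *pole speed at most* $\Lambda$ if its ordered eigenvalues satisfy $|\log\widehat\lambda_j(\alpha)-\log\widehat\lambda_j(\alpha')|\le\Lambda|\alpha-\alpha'|$. No other regularity is required.

Let $r_{\rm Gal}$, $r_{\rm aff}$, and $r_\Lambda$ be the smallest $r$ such that every system in $\mathcal S$ has a model of the respective kind with order at most $r$ and accuracy $\varepsilon$.

**THEOREM 3.1.** *Let $p\ge1$ and $0<\theta<1$. There is $\varepsilon_0=\varepsilon_0(p,\theta)>0$ such that the following holds for all $t\ge1$, $\kappa\ge8$, and $0<\varepsilon\le\varepsilon_0$. With $L=\log(1/\varepsilon)$ and $\ell=\log\min\{\kappa,1/\varepsilon\}$,*

$$r_{\rm aff}\asymp r_{\rm Gal}\asymp t\,\ell\,L^{p+1}. \tag{3.3}$$

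*Moreover, for every $\Lambda\ge2/(1-\theta)$,*

$$r_\Lambda\asymp t\,\ell\,L\Big(1+\frac{L}{\log\Lambda}\Big)^p. \tag{3.4}$$

*The implied constants depend only on $p$ and $\theta$.*

The proof occupies Sections 3.1–3.4, where $c,C>0$ depend only on $p$ and $\theta$.

### 3.1. The parameter samples.

We need points that are suitable for polynomial interpolation, and on which the parameter is a Lipschitz function of the pole. A sheared product of Cantor sets has both properties.

Let $\beta=2^{p+2}$. For $N=2^k$, define

$$\mathcal C_N=\Big\{\sum_{i=1}^k\xi_i\beta^{-i}:\ \xi_i\in\{0,1\}\Big\}.$$

Choose powers of two $N\ge Q\ge1$ and a number $0<a\le1/2$ with

$$(Q-1)\log(1/a)\le N. \tag{3.5}$$

For $x=(x_0,\dots,x_p)$ in $\mathcal X=\mathcal C_N\times\mathcal C_Q^p$, set

$$\lambda(x)=5+\sum_{j=0}^p2^jx_j,\qquad \alpha(x)=a\,(x_1,\dots,x_p),\qquad g=\tfrac12N^{-p-2}.$$

**LEMMA 3.2.** *We have $\lambda(x)\in[5,11/2]$ and*

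$$|\lambda(x)-\lambda(x')|\ge\max\{g,\ |x-x'|/4\}\qquad(x\ne x'). \tag{3.6}$$

*Moreover, $\prod_{z'\in\mathcal C_N\setminus\{z\}}|z-z'|\ge(2\beta^2)^{-N}$ for all $z\in\mathcal C_N$.*

*Proof.* The $i$th digit of $\lambda(x)-5$ in base $\beta$ lies in $\{0,\dots,\beta/2-1\}$ and determines the $i$th digits of all $x_j$. This gives the range of $\lambda(x)$. If $x$ and $x'$ first differ at position $i$, then $|\lambda(x)-\lambda(x')|\ge\beta^{-i}/2$ and $|x-x'|\le2\beta^{-i}$, which proves (3.6).

Exactly $2^{k-i}$ points of $\mathcal C_N$ first differ from $z$ at position $i$, and each has distance at least $\beta^{-i}/2$ from $z$. The last claim follows from $\sum_i i2^{k-i}\le2N$. □

The Lagrange polynomial

$$q_x(\alpha)=\prod_{j=1}^p\ \prod_{z\in\mathcal C_Q\setminus\{x_j\}}\frac{\alpha_j/a-z}{x_j-z}$$

equals one at $\alpha(x)$ and zero at the other samples. Its total degree is less than $pN$. By Lemma 3.2 and (3.5), the absolute values of its coefficients sum to at most

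$$\big((2/a)^{Q-1}(2\beta^2)^Q\big)^p\le e^{CN}. \tag{3.7}$$

### 3.2. A system that selects its poles.

We want the mode $\lambda(x)$ to be excited with an amplitude proportional to $q_x(\alpha)$. Since $B$ must be constant, we generate these polynomials from an affine resolvent.

**LEMMA 3.3.** *There is $a_0=a_0(p,\theta)\in(0,1/2]$ with the following property. If $a\le a_0$ satisfies (3.5) and $0<\zeta<1$, then there are a finite set $Y\subset[0,\theta/p]^p$ and a matrix $Z\in\mathbb R^{Y\times\mathcal X}$ with $\#Y+\|Z\|\le(e^N/\zeta)^C$ and*

$$\Big|\sum_{y\in Y}\frac{Z_{yx}}{\lambda(x)-2-\alpha^Ty}-q_x(\alpha)\Big|\le\zeta\qquad(x\in\mathcal X,\ |\alpha|\le a). \tag{3.8}$$

*Proof.* Write $q_x=\sum_\gamma q_\gamma\alpha^\gamma$ and $\sigma=\lambda(x)-2\in[3,4]$. For $K\ge pN$, let $Y$ be the equispaced tensor grid in $[0,\theta/p]^p$ with $K+1$ points per direction. Determine column $x$ of $Z$ from

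$$\sum_yZ_{yx}\,y^\gamma=\sigma^{|\gamma|_1+1}\frac{\gamma!}{|\gamma|_1!}\,q_\gamma,\qquad\gamma\in\{0,\dots,K\}^p .$$

By (3.7), the absolute values of the right-hand sides sum to at most $W=e^{CN}$. We may assume $W\ge2^{pN}$.

The $i$th univariate Lagrange polynomial of the equispaced grid has coefficient sum at most $(2pK/\theta)^K/(i!(K-i)!)$. These bounds add up to at most $(4ep/\theta)^K$. Hence

$$\sum_y|Z_{yx}|\le WC_1^K,\qquad C_1=(4ep/\theta)^p .$$

Now expand $(\sigma-\alpha^Ty)^{-1}$ in a geometric series. In the sum in (3.8), the terms of degree at most $K$ give exactly $q_x(\alpha)$. Since $|\alpha^Ty|\le a$, the remaining terms contribute at most $W(C_1a)^K$. It suffices to take $a_0=1/(2C_1)$ and $K=\lceil\log_2(W/\zeta)\rceil$. □

From now on, Lemma 2.1 is used with

$$d=2^{-N}g/100,\qquad\Pi=(4\beta^2)^{-N},$$

so that $\eta\ge e^{-CN}$.

**PROPOSITION 3.4.** *Let $a\le a_0$ satisfy (3.5). There are an affine symmetric matrix $\mathcal A(\alpha)$, a unit vector $b$, and a number $w\ge e^{-CN}$ such that*

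$$I\preceq\mathcal A(0)\preceq6I,\qquad\|\mathcal A(\alpha)-\mathcal A(0)\|\le\theta\quad(\alpha\in\Omega),$$

*and the following holds for every $x\in\mathcal X$. The spectral measure of $b^T(sI+\mathcal A(\alpha(x)))^{-1}b$ is supported in $[1,6]$ and satisfies (2.2) for points $\lambda_1,\dots,\lambda_N\in[9/2,6]$ with $|\lambda_1-\lambda(x)|\le d$.*

*Proof.* Apply Lemma 3.3 with $\zeta=\frac14(\eta/\#\mathcal X)^{1/2}$. Then $\Xi:=\#Y+\|Z\|\le e^{CN}$. Set $\delta=\zeta d/\Xi^3$ and

$$\mathcal A(\alpha)=\begin{bmatrix}G(\alpha)&\delta Z\\ \delta Z^T&\operatorname{diag}(\lambda(x))\end{bmatrix},\qquad G(\alpha)=\operatorname{diag}(2+\alpha^Ty)_{y\in Y},\qquad b=\frac1{\sqrt{\#Y}}\begin{bmatrix}\mathbf 1\\0\end{bmatrix}.$$

The off-diagonal part has norm at most $\delta\Xi\le d$, so the stated matrix bounds hold.

Fix $|\alpha|\le a$. By Weyl's inequality, $\mathcal A(\alpha)$ has $\#Y$ eigenvalues in $[1,3]$ and one simple eigenvalue $\lambda'_x$ within $\delta\Xi$ of each $\lambda(x)$. Let $(v_1,v_2)$ be a unit eigenvector for $\lambda'_x$. Its residual with respect to the diagonal part is at most $\delta\Xi$. All diagonal entries other than $\lambda(x)$ have distance at least $g/2$ from $\lambda_x'$. After a choice of sign, we therefore have $\|v_2-e_x\|\le4\delta\Xi/g$.

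The first block row gives $v_1=\delta(\lambda'_xI-G)^{-1}Zv_2$. Furthermore,

$$\big|\mathbf 1^T(\lambda'_xI-G)^{-1}Zv_2-\mathbf 1^T(\lambda(x)I-G)^{-1}Ze_x\big|\le5\delta\Xi^3/g\le\zeta .$$

Set $w=\delta^2/(4\#Y)\ge e^{-CN}$. By (3.8), the spectral mass at $\lambda'_x$ equals

$$4w\,\big(q_x(\alpha)+\zeta_x\big)^2\qquad\text{with }|\zeta_x|\le2\zeta\le1/2 .$$

Now take $\alpha=\alpha(x)$. The $N$ points $x'$ with $\alpha(x')=\alpha(x)$ have mass at least $w$ each. All other points together have mass at most $16w\zeta^2\#\mathcal X=\eta w$. Among the former, $|\lambda'_x-\lambda'_{x'}|\ge|x_0-x_0'|/2$, so Lemma 3.2 gives the product bound in (2.2). □

### 3.3. Proof of the lower bounds.

Given $\Lambda\ge2$, set $a=\min\{a_0,1/(50\Lambda)\}$. Let $N$ be the largest power of two not exceeding $c_0L$, where $c_0>0$ is chosen below. Let $Q\le N$ be the largest power of two satisfying (3.5). Then

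$$\#\mathcal X=NQ^p\ge cL\,(1+L/\log\Lambda)^p. \tag{3.9}$$

Let $n_0=\lfloor\log_8\min\{\kappa,\varepsilon^{-1/2}\}\rfloor$, so that $c\ell\le n_0\le L$. With $\mathcal A$ and $b$ from Proposition 3.4, define

$$A(\alpha)=I_t\otimes\bigoplus_{m=0}^{n_0-1}8^m\mathcal A(\alpha),\qquad B=I_t\otimes n_0^{-1/2}\,[b^T,\dots,b^T]^T .$$

This system belongs to $\mathcal S$, and its transfer function has the form $H=hI_t$. Consider any symmetric model of accuracy $\varepsilon$.

Fix $m$ and $x$. The function $s\mapsto8^mh(8^ms,\alpha(x))$ has a spectral measure of mass one, and only the $m$th summand contributes to $[4,7]$. Thus (2.2) holds with $w/n_0$ in place of $w$. The same rescaling turns the reduced model into a symmetric model with eigenvalues $8^{-m}\widehat\lambda_j$ and error at most $\varepsilon^{1/2}$. Since $\eta w\ge e^{-CN}$ and $n_0\le L$, we have

$$\varepsilon^{1/2}\le(\eta w/n_0)^{10^4}$$

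for sufficiently small $c_0$ and $\varepsilon_0$. By Corollary 2.2, at least $t$ indices $j$ satisfy

$$\big|8^{-m}\widehat\lambda_j(\alpha(x))-\lambda(x)\big|\le2d\le g/4. \tag{3.10}$$

Suppose that the model has pole speed at most $\Lambda$ on $\frac12\Omega$, which contains all samples. We claim that no index $j$ satisfies (3.10) for two different pairs $(m,x)$ and $(m',x')$. The speed bound gives

$$\big|\log\widehat\lambda_j(\alpha(x))-\log\widehat\lambda_j(\alpha(x'))\big|\le\Lambda a|x-x'|\le|x-x'|/50. \tag{3.11}$$

If $m\ne m'$, the left-hand side is at least $\log(8\cdot4/6)>1$, which is impossible. If $m=m'$, then by (3.6) and (3.10) the two rescaled eigenvalues lie in $[4,6]$ and differ by at least $|x-x'|/8$. The left-hand side of (3.11) is then at least $|x-x'|/48$, which is also impossible.

The order is therefore at least $t\,n_0\,\#\mathcal X$. Together with (3.9), this proves the lower bound in (3.4).

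For an affine model, positive definiteness on $\Omega$ implies $\pm(\widehat A(\alpha)-\widehat A(\alpha'))\preceq|\alpha-\alpha'|\widehat A(0)$. Hence

$$\widehat A(\alpha)\preceq(1+2|\alpha-\alpha'|)\,\widehat A(\alpha')\qquad(\alpha,\alpha'\in\tfrac12\Omega),$$

and likewise for $\widehat M$. By the min-max principle, every affine model has pole speed at most $4$ on $\frac12\Omega$. Taking $\Lambda=4$ above gives $r_{\rm Gal}\ge r_{\rm aff}\ge c\,t\ell L^{p+1}$. □

### 3.4. Proof of the upper bounds.

Fix a system in $\mathcal S$, and take $\phi$ and $D$ from Lemma 2.3 with $\delta=\varepsilon^2$. For $V$ with orthonormal columns, write $A_V=V^TA(\alpha)V$ and let $H^V$ be the Galerkin transfer function. Its $m$th octave is

$$H_m^V(s,\alpha)=B^TV\,\phi(2^{-m}A_V)(sI+A_V)^{-1}V^TB .$$

We write $H_m$ when $V=I$.

Let $\mathcal M$ consist of the integers $m$ with $(1-\theta)/2\le2^m\le\min\{4\kappa,16/\varepsilon\}$. Then $\#\mathcal M\le C\ell$. The spectrum of $A_V$ lies in $[1-\theta,2\kappa]$, so the omitted octaves involve only eigenvalues above $8/\varepsilon$. Thus, for every $V$,

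$$\Big\|H^V-\sum_{m\in\mathcal M}H^V_m\Big\|\le\varepsilon/8\qquad(\operatorname{Re}s\ge0,\ \alpha\in\Omega). \tag{3.12}$$

**LEMMA 3.5.** *Let $\xi\in\Omega$, $m\in\mathcal M$, and $0<\rho\le\rho_0:=(1-\theta)^2/16$. There is a subspace of dimension at most $CtL(1+L/\log(1/\rho))^p$ such that every $V$ whose range contains it satisfies*

$$\|H_m-H^V_m\|\le C\varepsilon^2\qquad(\operatorname{Re}s\ge0,\ \alpha\in\Omega,\ |\alpha-\xi|\le\rho).$$

*Proof.* Set $S=S(\alpha)=I+2^{-m}A(\alpha)$, $S_0=S(\xi)$, and $U_k=S^{-k}B$. By (3.2), $\|S_0^{-1/2}(S-S_0)S_0^{-1/2}\|\le\sqrt\rho/4$. Since $S_0\succeq I$, it follows that

$$\big\|S_0^{1/2}\big(S_0+z(S-S_0)\big)^{-k}B\big\|\le2^k\qquad(k\ge1,\ z\in\mathbb C,\ |z|\le\rho^{-1/2}).$$

By Cauchy's estimates, the Taylor polynomial of $U_k$ at $\xi$ of total degree less than $K$ has error at most $2^{k+2}\rho^{K/2}$ in the norm $\|S^{1/2}\cdot\|$. Take the subspace spanned by the columns of $B$ and of these Taylor coefficients, for $1\le k\le D$. Its dimension is at most $t(1+DK^p)$.

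Let $\mathcal P=V(V^TSV)^{-1}V^TS$ and $\widehat U_k=V(V^TSV)^{-k}V^TB$. Then $\widehat U_0=U_0$ and

$$U_k-\widehat U_k=(I-\mathcal P)U_k+\mathcal PS^{-1}(U_{k-1}-\widehat U_{k-1}).$$

In the inner product defined by $S$, the map $\mathcal P$ is an orthogonal projector and $S^{-1}$ is a contraction. Hence $\|B^T(U_k-\widehat U_k)\|\le D2^{D+2}\rho^{K/2}$ for $k\le D$. Lemma 2.3, applied to $2^{-m}\lambda$ and $2^{-m}s$, now gives

$$\|H_m-H_m^V\|\le2^{-m}\big(2\delta+\delta^{-C}D2^{D+2}\rho^{K/2}\big).$$

It remains to choose $K=\lceil C'L/\log(1/\rho)\rceil$ with $C'$ sufficiently large. □

*A global basis.* Cover $\Omega$ by at most $C$ cubes of radius $\rho_0$. Let $V$ span the sum of the subspaces from Lemma 3.5 over all cubes and all $m\in\mathcal M$. The Galerkin model has order at most $Ct\ell L^{p+1}$. By (3.12), its error is at most $\varepsilon/4+C\ell\varepsilon^2\le\varepsilon$. This proves (3.3).

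By (3.2), the pole speed of this model is at most $1/(1-\theta)$. It therefore also proves (3.4) when $\Lambda$ is bounded by a constant.

*Local bases.* Let $\rho\le\rho_0$ be the reciprocal of an integer. For $\xi\in\Omega\cap\rho\mathbb Z^p$, let $\psi_\xi$ be the multilinear hat function of this grid, and set

$$\chi_\xi(\alpha)=\min\{1,\max\{0,\,2-|\alpha-\xi|/\rho\}\}.$$

Then $\sum_\xi\psi_\xi=1$ on $\Omega$, and $\chi_\xi=1$ on the support of $\psi_\xi$. Split the grid into at most $4^p$ residue classes modulo $4\rho$. Within each class, the sets $\{\chi_\xi>0\}$ are disjoint.

Choose $V=V_{\xi,m}$ by Lemma 3.5, enlarging the subspaces to the largest of their dimensions. Let $f_m(\lambda)=\min\{1,\max\{-1,\log_2\lambda-m\}\}$. For each class and each $m\in\mathcal M$ we define a symmetric model with $\widehat M=I$. Where $\chi_\xi(\alpha)>0$ for some $\xi$ in the class, set

$$\widehat A=2^{\,mI+\chi_\xi f_m(A_V)},\qquad\widehat B=\sqrt{\psi_\xi}\;\phi(2^{-m}A_V)^{1/2}V^TB .$$

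Elsewhere, set $\widehat A=2^mI$ and $\widehat B=0$.

When $\chi_\xi=1$, the eigenvalues of $A_V$ in the support of $\phi(2^{-m}\cdot)$ are left unchanged. The direct sum of all these models therefore has the transfer function

$$\sum_{m\in\mathcal M}\sum_\xi\psi_\xi H_m^{V_{\xi,m}} .$$

By (3.12) and Lemma 3.5, it has accuracy $\varepsilon$ and order at most $Ct\ell L(1+L/\log(1/\rho))^p$.

In each summand, the base-two logarithm of the $j$th eigenvalue is

$$m+\sum_\xi\chi_\xi\, f_m\big(\lambda_j(A_{V_{\xi,m}})\big),$$

where $\xi$ runs over one class. By (3.2), this function has Lipschitz constant at most $C/\rho$. Sorting the eigenvalues of the direct sum preserves that bound. For large $\Lambda$, we choose $1/\rho=\lfloor\Lambda/C\rfloor$, which completes the proof of Theorem 3.1. □

### 3.5. Consequences for Gramians and interpolation.

In this subsection, constants may also depend on $t$ and $\kappa\ge8$. We first return to (1.2). A subspace that captures the Gramians gives an accurate model, and so Theorem 3.1 also limits subspaces that vary with $\alpha$.

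**COROLLARY 3.6.** *For a system in $\mathcal S$, let $P(\alpha)$ be orthogonal projectors of rank $r$ with Lipschitz constant at most $\Lambda$, where $\Lambda\ge2$. Suppose that $\|(I-P(\alpha))X(\alpha)\|\le\varepsilon^3$ on $\Omega$. Then projection onto the range of $P(\alpha)$ has accuracy $C\varepsilon$. For sufficiently small $\varepsilon$ and every such $\Lambda$, there is a system in $\mathcal S$ for which all such families satisfy $r\ge cL(1+L/\log\Lambda)^p$.*

*Proof.* The function $\Psi(s)=(sI+A)^{-1}B$ is the Laplace transform of the state impulse response, whose Gramian is $X$. For $\operatorname{Re}s\ge0$, the Cauchy–Schwarz inequality gives $\|(I-P)\Psi(s+\varepsilon)\|^2\le\varepsilon^2/2$. Since $\|\Psi(s+\varepsilon)-\Psi(s)\|\le C\varepsilon$, we obtain $\|(I-P)\Psi(s)\|\le C\varepsilon$.

With $P=VV^T$, the projected solution $\widehat\Psi$ satisfies

$$(sI+A_V)V^T(\widehat\Psi-\Psi)=V^TA(I-P)\Psi .$$

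Hence $\|\Psi-\widehat\Psi\|\le C\varepsilon$. Weyl's inequality for $PAP$ bounds the pole speed by $C\Lambda$, and (3.4) applies. □

For $p=1$, the dimension $L^2$ suggested by [11, Theorem 3.2] thus persists in the worst case even for subspaces that rotate at bounded speed.

**REMARK 3.7.** *For systems in $\mathcal S$, balanced truncation at each $\alpha$ gives symmetric models of order $O(L)$. By (3.4), any family of symmetric models of that order has pole speed at least $\varepsilon^{-c}$ in the worst case.*

*Polynomial matrix interpolation is limited in the same way. Suppose that $\widehat A$ has degree at most $q\ge1$ in each parameter and satisfies $\gamma^{-1}\widehat A(0)\preceq\widehat A(\alpha)\preceq\gamma\widehat A(0)$, and that the same holds for $\widehat M$. Markov's inequality bounds the pole speed by $2pq^2\gamma^2$. If $q$ and $\gamma$ are bounded by powers of $L$, the worst-case gain over a global basis is at most a factor $O((\log L)^p)$.*

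The system in Section 3.3 depends on $\varepsilon$. If the input is allowed to depend analytically on $\alpha$, as in [11], a single heat equation is hard at all small tolerances.

**PROPOSITION 3.8.** *Let $A=-d^2/dx^2$ on $L^2(0,\pi)$ with Dirichlet conditions, and let $M=I$. There is an analytic input $b:\Omega\to L^2(0,\pi)$ such that, for all sufficiently small $\varepsilon$, every affine symmetric model of accuracy $\varepsilon$ has order at least $cL^{p+2}$.*

*Proof.* Let $\varphi_j$ be the normalized eigenfunction for the eigenvalue $j^2$, and take $a=1/200$. For each large $m$, form the set $\mathcal X_m$ of Section 3.1 with $N$ the largest power of two not exceeding $m$ and $Q$ maximal. Then $\#\mathcal X_m\ge cm^{p+1}$.

In $[4,7]$, the numbers $8^{-m}j^2$ have spacing $O(8^{-m/2})$, which is less than $d$ for $m\ge m_0$. We can therefore choose distinct integers $j(m,x)$ with $|8^{-m}j(m,x)^2-\lambda(x)|\le d$. Set

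$$b(\alpha)=\sum_{m\ge m_0}e^{-C_2m}\sum_{x\in\mathcal X_m}q_x(\alpha)\varphi_{j(m,x)} .$$

By (3.7), for large $C_2$ this series converges uniformly for complex $|\alpha|\le2$, with norm at most one.

At $\alpha(x)$, the spectral measure rescaled by $8^{-m}$ has exactly $N$ atoms in $[4,7]$. It satisfies (2.2) with $w=e^{-2C_2m}$. Corollary 2.2 applies whenever $m\le cL$, and the counting argument of Section 3.3 with $\Lambda=4$ gives $r\ge\sum_{m_0\le m\le cL}\#\mathcal X_m\ge c'L^{p+2}$. □

## 4. Nonsymmetric passive models.

Some structural condition is necessary for a lower bound of this kind. For fixed $\kappa$ and $\theta$, truncating

$$\frac1{s+\lambda}=\frac2{(1+s)(1+\lambda)}\sum_{k\ge0}\Big(\frac{(1-s)(1-\lambda)}{(1+s)(1+\lambda)}\Big)^k$$

gives an unstructured model of order $O(tL)$, with constant poles and a parameter-dependent output matrix. We now show that, for lossless systems, passivity can take the place of symmetry.

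An *affine port-Hamiltonian model* is a real single-input system

$$E(\alpha)\dot z=(J-R(\alpha))z+b(\alpha)v,\qquad y=b(\alpha)^Tz. \tag{4.1}$$

Here $J=-J^T$ is constant, $E(\alpha)\succ0$ and $R(\alpha)\succeq0$ are affine on $\Omega$, and $b(\alpha)$ is arbitrary. Let $\mathcal W$ be the class of lossless systems (4.1), of any order, with $R=0$, constant $b$, $\|b\|\le1$, $\|J\|\le1$, and $\frac12I\preceq E(\alpha)\preceq7I$. Their poles lie on the imaginary axis, so we use the error for exponentially weighted signals:

$$|H(s,\alpha)-\widehat H(s,\alpha)|\le\varepsilon\qquad(\operatorname{Re}s\ge1/2,\ \alpha\in\Omega). \tag{4.2}$$

**THEOREM 4.1.** *Let $r_{\rm pH}$ be the smallest $r$ such that every system in $\mathcal W$ has a model (4.1) of order at most $r$ satisfying (4.2). Then $r_{\rm pH}\asymp L^{p+1}$ for sufficiently small $\varepsilon$, with constants depending only on $p$. Galerkin projection attains this order.*

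*Proof. Upper bound.* The variable $\sigma=1/s$ lies in the disc $|\sigma-1|\le1$, and $H=\sigma b^T(E-\sigma J)^{-1}b$. The numerical range of $E-\sigma J$ consists of numbers $e-i\sigma\omega$ with $e\in[1/2,7]$ and $\omega\in[-1,1]$. These do not vanish on the disc, and by compactness they are bounded away from zero.

Galerkin projection is therefore uniformly quasi-optimal. Also, $(E-\sigma J)^{-1}b$ is analytic and uniformly bounded in a fixed complex neighborhood of the admissible pairs $(\sigma,\alpha)$. The real and imaginary parts of its Taylor coefficients up to degree $CL$, at a bounded number of points, span a suitable space of dimension $O(L^{p+1})$.

*The hard system.* Apply Proposition 3.4 with $\theta=1/2$, a small constant $a$, and $Q$ maximal. Choose $N\asymp L$ such that $2\varepsilon\le(\eta w)^{10^4}$. Then $\#\mathcal X\asymp L^{p+1}$. The system

$$E=\begin{bmatrix}\mathcal A(\alpha)&0\\0&I\end{bmatrix},\qquad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad\text{with input vector }\begin{bmatrix}b\\0\end{bmatrix},$$

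belongs to $\mathcal W$. It satisfies $H(1/s)=s\,h(s^2)$, where $h(s)=b^T(sI+\mathcal A)^{-1}b$. From now on, $E,J,R$ denote the matrices of a reduced model of order $r$ satisfying (4.2). We may assume $r\le\#\mathcal X$.

*Locating the poles.* Fix $x\in\mathcal X$, and let $\lambda_1$ be as in Proposition 3.4. The real rational function $\Phi(s)=\widehat H(1/s,\alpha(x))$ is analytic with nonnegative real part in the right half-plane. By Cauer's representation [6],

$$\Phi(s)=c_\infty s+\int_{\mathbb R}\frac{s}{s^2+\omega^2}\,d\widetilde\nu(\omega).$$

Here $c_\infty\ge0$, and $\widetilde\nu\ge0$ consists of atoms at the imaginary poles of $\Phi$ and the bounded density $\pi^{-1}\operatorname{Re}\Phi(i\omega)$. Thus $\widehat h(s)=\Phi(\sqrt s)/\sqrt s$ has the form (2.1). By (4.2), $|h-\widehat h|\le2\varepsilon$ on $|s-1|=1/2$. Hence (2.3) holds with $u=1/(1+\omega^2)$ and $\deg F\le CN$.

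Suppose that $\Phi$ has no pole within distance $\sqrt d$ of $\pm i\sqrt{\lambda_1}$. Then the atoms contribute nonpositively to (2.3), so (2.3) also holds for the density alone. Consider

$$f(\omega)=uF(u)^2\operatorname{Re}\Phi(i\omega)\ge0 .$$

By Chebyshev's inequality, at least three quarters of $\int f>0$ comes from $|u-u_1|\le d/28$. This set lies in $\mathcal I=\{\omega:\ ||\omega|-\sqrt{\lambda_1}|\le d\}$.

By spectral factorization, $f(\omega)=|k(i\omega)|^2$ for a stable, strictly proper rational function $k$. It has at most $n_1=r+1+2\deg F$ poles $s_j$, counted with multiplicity, and each is either $-1$ or a pole of $\Phi$. Expanding $k$ in the orthonormal Takenaka–Malmquist basis and applying Cauchy–Schwarz gives

$$f(\omega)\le\frac1\pi\sum_j\frac{|\operatorname{Re}s_j|}{|i\omega-s_j|^2}\int f\le\frac{2n_1}{\pi\sqrt d}\int f\qquad(\omega\in\mathcal I).$$

Integration over $\mathcal I$ yields $3/4\le8n_1\sqrt d/\pi$. This is false for large $N$, because $n_1\le CN^{p+1}$ and $d\le2^{-N}$.

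Consequently, $\widehat H(\cdot,\alpha(x))$ has a pole $s_x=i\omega_x+O(\sqrt d)$, where $\omega_x=\lambda(x)^{-1/2}$.

*Counting eigenvectors.* Write $E(\alpha)=E_0+\sum_j\alpha_jE_j$. Choose $v_x\in\mathbb C^r$ with

$$(J-R(\alpha(x)))v_x=s_xE(\alpha(x))v_x,\qquad v_x^*E_0v_x=1 .$$

On $\frac12\Omega$, both $E$ and $R$ lie between $1/2$ and $3/2$ times their values at zero. Taking real parts gives $v_x^*R(0)v_x=O(\sqrt d)$. By Cauchy–Schwarz,

$$v_{x'}^*Jv_x=i\omega_x\,v_{x'}^*E(\alpha(x))v_x+O(\sqrt d).$$

Exchange $x$ and $x'$ and use $J^*=-J$. For the Hermitian matrices $\Gamma_j=(v_{x'}^*E_jv_x)_{x',x}$ this gives

$$(\omega_x-\omega_{x'})(\Gamma_0)_{x'x}+\sum_{j=1}^p\big(\omega_x\alpha_j(x)-\omega_{x'}\alpha_j(x')\big)(\Gamma_j)_{x'x}=O(\sqrt d).$$

By (3.6), $|\omega_x-\omega_{x'}|\ge c\max\{g,|x-x'|\}$ for $x\ne x'$. Therefore

$$|(\Gamma_0)_{x'x}|\le Ca\sum_{j=1}^p|(\Gamma_j)_{x'x}|+C\sqrt d/g\qquad(x\ne x'),$$

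with $C$ independent of $a$.

Since $\pm\Gamma_j\preceq\Gamma_0$, we have $\operatorname{tr}\big((\Gamma_0-\Gamma_j)(\Gamma_0+\Gamma_j)\big)\ge0$, that is, $\|\Gamma_j\|_F\le\|\Gamma_0\|_F$. The diagonal entries of $\Gamma_0$ equal one, so

$$\|\Gamma_0\|_F\le\sqrt{\#\mathcal X}+Cpa\|\Gamma_0\|_F+C\,\#\mathcal X\sqrt d/g .$$

Fix $a$ so small that $Cpa\le1/2$. For large $N$ we obtain $\|\Gamma_0\|_F\le4\sqrt{\#\mathcal X}$. The standard trace bound for the rank (see, e.g., [1]) now gives

$$r\ge\operatorname{rank}\Gamma_0\ge\frac{(\operatorname{tr}\Gamma_0)^2}{\|\Gamma_0\|_F^2}\ge\frac{\#\mathcal X}{16}. \qquad\square$$

## 5. Conclusions and future work.

We have determined, up to constants, the worst-case order of symmetric reduced models for uniformly elliptic affine systems. Each parameter costs a factor $\log(1/\varepsilon)$ in a common basis for the Gramians. The same cost applies to every affine symmetric model, whether or not it comes from a projection. Nonaffine symmetric models reduce it only by a power of the logarithm of their pole speed.

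These are worst-case results, and particular systems may admit much smaller models. Our constants are far from sharp, so a useful constant-factor gain from optimization remains possible. Libraries of local models that switch discontinuously between parameter regions are not covered by the pole speed condition. For port-Hamiltonian systems, it remains open whether the bound persists when $J$ depends on $\alpha$, and what the optimal order is for damped nonsymmetric systems in the unweighted $\mathcal H_\infty$ norm.

## REFERENCES

[1] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009), pp. 3–15.

[2] D. Amsallem and C. Farhat, *An online method for interpolating linear parametric reduced-order models*, SIAM J. Sci. Comput., 33 (2011), pp. 2169–2198.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

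[4] P. Benner, S. Gugercin, and K. Willcox, *A survey of projection-based model reduction methods for parametric dynamical systems*, SIAM Rev., 57 (2015), pp. 483–531.

[5] A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach, and B. Plestenjak, *Uniform determinantal representations*, SIAM J. Appl. Algebra Geom., 1 (2017), pp. 415–441.

[6] W. Cauer, *The Poisson integral for functions with positive real part*, Bull. Amer. Math. Soc., 38 (1932), pp. 713–717.

[7] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

[8] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60 (2007), pp. 654–674.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.

[10] M. Hund, T. Mitchell, P. Mlinarić, and J. Saak, *Optimization-based parametric model order reduction via $\mathcal H_2\otimes\mathcal L_2$ first-order necessary conditions*, SIAM J. Sci. Comput., 44 (2022), pp. A1554–A1578.

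[11] D. Kressner, M. Plešinger, and C. Tobler, *A preconditioned low-rank CG method for parameter-dependent Lyapunov matrix equations*, MATHICSE Technical Report 18.2012, EPF Lausanne, 2012.

[12] M. Ohlberger and S. Rave, *Reduced basis methods: success, limitations and future challenges*, arXiv:1511.02021, 2015.

[13] H. Panzer, J. Mohring, R. Eid, and B. Lohmann, *Parametric model order reduction by matrix interpolation*, at–Automatisierungstechnik, 58 (2010), pp. 475–484.

[14] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, PA, 1998.

[15] D. Rim and G. Welper, *Performance bounds for reduced order models with application to parametric transport*, arXiv:2310.14391, 2023.

[16] P. Schwerdtner and M. Schaller, *Structured optimization-based model order reduction for parametric systems*, arXiv:2209.05101, 2022.

[17] B. Unger and S. Gugercin, *Kolmogorov $n$-widths for linear dynamical systems*, Adv. Comput. Math., 45 (2019), pp. 2273–2286.

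[18] P. Wittmuess, C. Tarin, A. Keck, E. Arnold, and O. Sawodny, *Parametric model order reduction via balanced truncation with Taylor series representation*, IEEE Trans. Automat. Control, 61 (2016), pp. 3438–3451.
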